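# The Price of a Second Cluster: Sharp Laws of Robustness for Arbitrary Feature Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal law of robustness says that fitting $N$ noisy labels smoothly in dimension $d$ takes about $Nd$ parameters. Bombari, Kiyani and Mondelli showed that the neural tangent kernel (NTK) with an even activation achieves the corresponding sensitivity, up to a logarithm, when the data form one centered cluster. We determine how much of this survives a second cluster. First, wide random features and NTK models lose robustness for every fixed activation: at each polynomial sample size above $d^{1/2+\gamma}$, their sensitivity is at least $d^{1/4-o(1)}$ on some two-cluster mixture. Second, no feature map attains the rate $\sqrt{Nd/p}$ with $p\asymp Nd$ parameters. Barring extreme ill-conditioning, minimum-norm interpolation is robust on two-cluster data only if $p=\Omega(Nd\log d)$. Random cosine features match this bound up to a constant, and a small modification of them also learns the cluster labels.

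## 1 Introduction

A trained network can often be fooled by a small change of its input [22]. Bubeck and Sellke [6] traced one cause to model size. If unit-norm inputs come from a mixture of concentrated distributions in dimension $d$, a model with $p$ polynomially bounded parameters that fits $N$ noisy labels has Lipschitz constant at least $\sqrt{Nd/p}$, up to logarithms.

Bombari, Kiyani and Mondelli [2] asked whether empirical risk minimization achieves this rate, measuring robustness by the sensitivity $\|z\|\|\nabla f(z)\|$ at a test point. They proved that random features (RF) whose activation has a non-zero linear Hermite coefficient have sensitivity $\Omega(N^{1/6})$ when $N\ll d^{3/2}$. The NTK with an even activation and $N\lesssim k\lesssim d$ neurons instead has sensitivity $O(\log k\,\sqrt{Nd/p})$.

That positive result concerns a single concentrated distribution. On such data a function with a small Lipschitz constant is nearly constant, so a robust model has little to learn. Robust classification becomes possible with separated clusters, which the universal law allows. We therefore ask:

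> *How far does the converse to the universal law extend when the data form two clusters?*

**Main contribution.** We answer this for minimum-norm interpolation with any feature map chosen before seeing the data.

- Smooth feature maps have sensitivity at least $d^{1/4-o(1)}$ on some mixture, whatever their size (Theorem 1). This covers wide RF and NTK models with any fixed activation. In a regime where [2] proves vanishing sensitivity for the NTK, a second cluster raises it to $\Omega(\sqrt N)$ at a typical test point (Theorem 2).
- Over all feature maps, the optimal sensitivity is of order $\sqrt{Nd\log d/p}$ for a range of $p$ that includes the robustness threshold (Theorems 3 and 4). That threshold is therefore $p\asymp Nd\log d$.

Two ideas let us work without any formula for the kernel.

- Small sensitivity forces the feature spans of two independent training sets to be almost orthogonal. This limits the number of large eigenvalues of the feature covariance.
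- If the features are stable under noise, many eigenvalues must become large as the clusters move apart. We count them by stochastic localization.

## 2 Related work

**Laws of robustness.** The rate $\sqrt{Nd/p}$ was conjectured for two-layer networks in [5] and proved under a weight bound in [6]. Shmalo [21] removes the weight bound for piecewise linear two-layer networks. These results bound the Lipschitz constant of every interpolator. We bound a smaller quantity, for the interpolator found by gradient descent, and obtain a larger rate.

**Random features and NTK.** Dohmatob [8] lower bounds a Sobolev seminorm of these models, and [9] treats quadratic targets. The closest work is [2], whose bounds depend on the activation and restrict the sample size. Adversarial risks of interpolators are studied in [14, 19]. Frei et al. [11] prove non-robustness of trained ReLU classifiers on many nearly orthogonal clusters. None of these bounds applies to an arbitrary feature map.

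**Variance of ridgeless regression.** For general feature maps, Holzmüller [13] proves that unit label noise causes expected test error at least $N/(p+1-N)$; see also [17]. Through the Poincaré inequality, this is the scale that corresponds to sensitivity $\sqrt{Nd/p}$. For inner-product kernels on the sphere with all Taylor coefficients positive, Zhang, Lu and Lin [25] find the exact order of the variance, matching the upper bound of [15]. Its minimum over polynomial sample sizes $N\ge\sqrt d$ is $d^{-1/2}$, which anticipates our exponent $1/4$ for those kernels. Their positivity assumption excludes even activations, and their proof uses spherical harmonics. Theorem 1 needs neither positivity nor symmetry.

## 3 Preliminaries

**Notation.** Let $\mathbb S\subset\mathbb R^d$ be the sphere of radius $\sqrt d$, and let $\pi(\xi)=\sqrt d\,\xi/\|\xi\|$. Jacobians $\nabla F$ have one row per output. We write $\Pi_U^\perp$ for the projection onto the orthogonal complement of a subspace $U$. All statements are for large $d$. Constants $c,C>0$ may depend on the quantities declared fixed.

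**Minimum-norm interpolation.** A *feature map* is a locally Lipschitz $\Phi:\mathbb R^d\to\mathbb R^p$ that is differentiable at almost every point of $\mathbb S$. For a sample $X=(x_1,\dots,x_N)$, let $\Phi_X$ have rows $\Phi(x_i)^\top$, and let $K=\Phi_X\Phi_X^\top$. When $K$ is invertible, gradient descent on the square loss from zero returns
$$f(z)=L(z)^\top Y,\qquad L(z)=K^{-1}\Phi_X\Phi(z).$$

**Sensitivity.** Following [2], set $\mathcal S(z)=\|z\|\,\|\nabla f(z)\|$. The labels are $Y=Y_0+\epsilon$, where $\epsilon\sim\mathcal N(0,I_N)$ is independent of everything else. For an independent test point $z$ from the training distribution on $\mathbb S$,
$$\mathbb E_{z,\epsilon}\,\mathcal S(z)^2\ \ge\ \bar{\mathcal S}^2:=d\;\mathbb E_z\|\nabla L(z)\|_F^2,$$
with equality if $Y_0=0$. Lower bounds on $\bar{\mathcal S}$ thus hold for every signal $Y_0$.

**Two-cluster data.** For $t\in[0,1/2]$ and $m\in\mathbb R^d$, let $P_{t,m}$ be the law of
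$$x=\pi\big(\sigma\sqrt t\,m+\sqrt{1-t}\,\zeta\big),$$
where $\sigma$ is a uniform sign and $\zeta\sim\mathcal N(0,I_d)$ is independent of it. At $t=0$ this is the uniform law $P_0$. Call $m$ *typical* if $d/2\le\|m\|^2\le2d$. The data are centered and lie on $\mathbb S$, and for typical $m$ each cluster is Lipschitz concentrated. The only departure from [2, Assumption 1] is that there are two clusters. Whenever $(t,m)$ is random, $t$ is uniform on $[0,1/2]$ and $m\sim\mathcal N(0,I_d)$ independently.

**Assumption 1 (Scalings).** For fixed $\gamma\in(0,1/2)$ and $A\ge1$, we have $d^{1/2+\gamma}\le N\le d^A$. The conditioning parameter $\beta$ satisfies $\log N\le\beta\le d^{o(1)}$.

This assumption is in force throughout.

**Robustness on clustered data.** Call a sample *regular* if
$$\lambda_{\min}(K)\ge e^{-\beta}\max_{\mathbb S}\|\Phi\|^2>0 .$$
Regularity excludes only extreme ill-conditioning, much like the weight bound in [6].

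Fix any $q\in(0,1)$. We say that $\Phi$ *attains sensitivity $s$ on $P$* if, with probability at least $q$, a sample of size $N$ from $P$ is regular and has $\bar{\mathcal S}\le s$. It *attains $s$ on clustered data* if it does so on $P_0$, and on $P_{t,m}$ for all $(t,m)$ outside a set of probability at most $1/d$. This is weaker than succeeding on every mixture with high probability, so it makes the lower bounds stronger.

## 4 Main Result for Smooth Features

We first consider features whose derivatives are controlled by the scale of their kernel.

**Assumption 2 (Smooth features).** For a fixed $c_0>0$, a sample from $P_0$ satisfies $\lambda_{\min}(K)\ge c_0\,\mathbb E_{P_0}\|\nabla\Phi\|_F^2$ with probability at least $1-q/2$.

This condition involves only uniform data and places no upper bound on $p$.

**Theorem 1.** *If $\Phi$ satisfies Assumption 2 and attains sensitivity $s$ on clustered data, then*
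$$s^2\ \ge\ \frac{c\sqrt d}{\beta\sqrt{\log d}} .$$

To apply this to the models of [2], let $V\in\mathbb R^{k\times d}$ have independent $\mathcal N(0,1/d)$ entries. For an activation $\phi$, put
$$\Phi_{\rm RF}(x)=\frac{\varphi(Vx)}{\sqrt k}\ \text{ with }\varphi=\phi,\qquad \Phi_{\rm NTK}(x)=\frac{x\otimes\varphi(Vx)}{\sqrt{kd}}\ \text{ with }\varphi=\phi'.$$
These maps give the same predictors as those in [2].

**Assumption 3 (Activation and width).** The function $\varphi$ is fixed, Lipschitz and non-constant, and $k\ge N\log^3d$. If $\varphi$ is affine, then $N=o(d)$.

**Theorem 2.** *Under Assumption 3, both RF and NTK satisfy the following.*

*(i) With probability $1-o(1)$ over $V$, there is a mixture $P_{t,m}$ with $m$ typical on which $\bar{\mathcal S}\ge c\,d^{1/4}/\log^{3/4}d$ with probability at least $0.99$.*

*(ii) Fix $t\in(0,1/2]$, and let $\|m\|^2=d$ and $N=o(d)$. On $P_{t,m}$, we have $\mathcal S(z)\ge c\sqrt N$ with probability $1-o(1)$ over $V,X,z,\epsilon$.*

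**Even activations do not help.** Take an even activation, $k=d$ and $N=d^{0.9}$. By [2, Theorem 5], the NTK has sensitivity $O(d^{-0.05}\log d)$ on one centered cluster. By part (ii), it has sensitivity $\Omega(d^{0.45})$ on two.

**Past the $d^{3/2}$ barrier.** The bound $N^{1/6}$ of [2] approaches $d^{1/4}$ at the end of its range. Part (i) shows that on mixtures this level persists, up to logarithms, at all larger polynomial sample sizes.

**The exponent is optimal.** For $N=o(d)$, the map $\Phi(x)=x$ has $\lambda_{\min}(K)\ge cd$ with high probability on every typical mixture; see the proof of Lemma C.1. It satisfies Assumption 2 and has $\bar{\mathcal S}^2=d\operatorname{tr}K^{-1}=O(N)$. Taking $N=d^{1/2+\gamma}$ with $\gamma$ small rules out any larger exponent valid throughout Theorem 1.

### 4.1 Outline of the Argument of Theorem 1

For a positive semidefinite $\Sigma$ with eigenvalues $\lambda_i$, define
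$$\nu(\Sigma)=\sum_i\Big(\frac{N\lambda_i}{1+N\lambda_i}\Big)^2 ,$$
a soft count of the eigenvalues above $1/N$. Also set
$$r_0=\frac{N(1+s^2)}d+\beta,\qquad \delta=\frac{\beta r_0\sqrt{d\log d}}N\le\frac{\beta(1+s^2)\sqrt{\log d}}{\sqrt d}+d^{-\gamma+o(1)}.\tag{4.1}$$

**Step 1. Small sensitivity leaves few large eigenvalues.** Call a sample of any size *good* for a feature map if its kernel matrix is invertible, $\max_{\mathbb S}\|L\|^2\le e^\beta$ and $\bar{\mathcal S}\le s$. A regular sample with $\bar{\mathcal S}\le s$ is good, since $\|L(z)\|^2\le\|\Phi(z)\|^2/\lambda_{\min}(K)$.

**Proposition 1.** *Let $m$ be typical and $N/2\le n\le N$. Suppose a sample of size $n$ from $P_{t,m}$ is good for $\Phi$ with probability at least $q/4$. Let $U$ be a subspace. Let $\psi$ be measurable, with $\psi(x)$ a scalar multiple of $\Pi_U^\perp\Phi(x)$ of norm at most one for each $x\in\mathbb S$. Then*
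$$\nu\big(\mathbb E_{P_{t,m}}\psi\psi^\top\big)\le C(r_0+\dim U).$$

**Step 2. Noise stability creates many large eigenvalues.** For $F:\mathbb S\to\mathbb R^p$ and independent standard Gaussian vectors $m,\zeta$, define
$$\operatorname{Stab}(F)=\mathbb E_m\big\|\mathbb E_\zeta F\big(\pi((m+\zeta)/\sqrt2)\big)\big\|^2 .$$

**Proposition 2.** *Let $\psi$ be measurable with $\|\psi\|\le1$. Let $\Sigma_0$ be its second moment matrix under $P_0$, and $\Sigma_{t,m}$ that under $P_{t,m}$ given $\sigma=1$. For every measurable $u:\mathbb S\to[-1,1]$,*
$$\operatorname{Stab}(u\psi)\le\|\Sigma_0\|_F\sqrt{\nu(\Sigma_0)}+\frac{C\sqrt{d\log d}}N\big(1+\mathbb E_{t,m}\,\nu(\Sigma_{t,m})\big).$$

**Step 3. A robust model has unstable residual features.** The first term above can be large when a few directions dominate the features. We remove them by projecting away training features. Given $x_1,\dots,x_n$, let
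$$U_n=\operatorname{span}\{\Phi(x_i):i\le n\},\qquad\Psi_n=\Pi_{U_n}^\perp\Phi,\qquad\psi_n=\frac{\Psi_n}{\max(\|\Psi_n\|,e^{-\beta/2})}.$$

**Proposition 3.** *Suppose $\max_{\mathbb S}\|\Phi\|=1$ and $\Phi$ attains $s$ on clustered data. Let $G$ be a set of regular samples with $\bar{\mathcal S}\le s$ under $P_0$, and suppose $P_0^N(G)\ge q/2$. Then there are $x_1,\dots,x_{N-1}$ such that*

1. *the set $\mathcal G=\{x:(x_1,\dots,x_{N-1},x)\in G\}$ has $P_0(\mathcal G)\ge q/8$;*
2. *$\operatorname{Stab}(u\psi_{N-1})\le C\delta^{1/3}$ for every measurable $u:\mathbb S\to[-1,1]$.*

Under Assumption 2, some $u\psi_{N-1}$ has stability bounded below. Hence $\delta\ge c$, which gives Theorem 1. Full proofs are in Appendix C.

## 5 Main Result for Arbitrary Features

A feature map can escape Theorem 1 by oscillating faster as $d$ grows. The next theorem shows that this costs parameters. It does not use Assumption 2.

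**Theorem 3.** *If any feature map $\Phi:\mathbb R^d\to\mathbb R^p$ attains sensitivity $s$ on clustered data, then*
$$s^2\ \ge\ \min\Big\{c\,\frac{Nd\log d}p,\ d^{1/2-\gamma}\Big\}.$$
*In particular, $s=O(1)$ requires $p=\Omega(Nd\log d)$.*

*Proof sketch.* The influence of a training point $x$ on the prediction at $z$ is a kernel of rank at most $p$ that equals one at $z=x$. If its gradient is small, most of its trace comes from Hermite degrees $O(\kappa)$, where $\kappa\asymp s^2p/(Nd)$. The residual features then have stability at least $c\,e^{-C\kappa}/\beta^3$. Proposition 3 forces $\kappa\ge c\log d$. Appendix D.1 gives the proof.

For the matching upper bound, take $V\in\mathbb R^{p\times d}$ as before and use random Fourier features [20]:
$$\Phi_{\cos}(x)=\sqrt{2/p}\,\cos(\omega Vx),\qquad\omega^2=8\log p .$$

**Theorem 4.** *Let $N\log^2d\le p\le d^{A+2}$ and let $m$ be typical.*

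*(i) For every $t\in[0,1/2]$, with probability at least $1-d^{-3}$ over $V$ and $X$, we have $\frac12I\preceq K\preceq2I$ and, for all $Y$,*
$$\mathbb E_z\,\mathcal S(z)^2\le C\,\frac{d\log d}p\|Y\|^2 .$$
*Hence, with probability $1-o(1)$, $\Phi_{\cos}$ attains sensitivity $C\sqrt{Nd\log d/p}$ on clustered data.*

*(ii) Fix $t\in(0,1/2]$, and let $p=\lceil Nd\log d\rceil$ and $Y_i=\sigma_i+\epsilon_i$. Append to $\Phi_{\cos}$ the features $\sqrt{\lambda/d}\,x$, where $\lambda=d^{1/4}/N$. With probability $1-o(1)$,*
$$\mathbb E_{z,\epsilon}\,\mathcal S(z)^2=O(1),\qquad\mathbb E_{z,\epsilon}\,(f(z)-\sigma_z)^2=o(1),$$
*where $\sigma_z$ is the cluster label of $z$.*

**The exact law.** For $Nd^{1/2+2\gamma}\le p\le d^{A+2}$, the two theorems determine the best attainable sensitivity up to a constant. On mixtures, a change of features reduces the factor $\log k$ of [2] to $\sqrt{\log d}$, and no choice of features reduces it further. By part (ii), learning the labels costs no more parameters in order of magnitude.

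**The logarithm comes from the clusters.** On $P_0$, take $\Phi(x)=x\otimes x/d$ and $N\le d/\log^3d$. Gershgorin's theorem gives $K\succeq I/2$ with high probability. Then $f(z)=z^\top\Theta z/d$ with $\|\Theta\|_F^2\le2\|Y\|^2$, so $\bar{\mathcal S}^2\le8N/d=8Nd/p$.

## 6 Conclusions

The robustness obtained from an even activation depends on the data having one centered cluster. With two clusters, no fixed activation makes wide RF or NTK interpolation robust, and the best feature map needs $\Theta(Nd\log d)$ parameters. Apart from Theorem 2(ii), our lower bounds concern mean-square sensitivity and are worst-case over mixtures. They do not cover learned features or adversarial training. Whether these can remove the logarithm is a separate question.

## A Additional Notations and Remarks

We write $\mathrm{sv}_j$ for the $j$-th largest singular value and $\circ$ for the Hadamard product of matrices.

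**Hermite expansions** [18, Chapter 11]. We identify a function $F$ on $\mathbb S$ with $F\circ\pi$ on Gaussian space, and write $F_\ell$ for its degree-$\ell$ component. Then $\operatorname{Stab}(F)=\sum_\ell2^{-\ell}\|F_\ell\|_{L^2}^2$. So $\sqrt{\operatorname{Stab}}$ is a norm bounded by the $L^2$ norm, and
$$\|F_{\le D}\|_{L^2}^2\le2^D\operatorname{Stab}(F).\tag{A.1}$$
For Lipschitz $F$, the matrix $\Gamma_F=\mathbb E[\nabla(F\circ\pi)\nabla(F\circ\pi)^\top]$ equals $\sum_\ell\ell\,\mathbb EF_\ell F_\ell^\top$. Hence, for integers $D\ge0$,
$$\mathbb EF_{>D}F_{>D}^\top\preceq\Gamma_F/(D+1).\tag{A.2}$$

**Weyl–Horn inequality** [1]. For square matrices $M,M'$, the moduli of the eigenvalues of $MM'$ are log-majorized by the numbers $\mathrm{sv}_j(M)\,\mathrm{sv}_j(M')$. Since $y\mapsto\log(1+e^y)$ is convex and increasing, and $(1+ab)^2\le(1+a^2)(1+b^2)$,
$$2\sum_j\log(1+|\lambda_j(MM')|)\le\log\det(I+M^\top M)+\log\det(I+M'^\top M').\tag{A.3}$$

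**Efron–Stein inequality** [4]. If $T$ is a function of independent variables and $T^{(i)}$ does not depend on the $i$-th one, then $\operatorname{Var}T\le\sum_i\mathbb E(T-T^{(i)})^2$.

**Matrix Chernoff bound** [23]. Let $K$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$. With probability at least $1-2Ne^{-c\lambda_{\min}(\mathbb EK)/R}$, the spectrum of $K$ lies in $[\frac23\lambda_{\min}(\mathbb EK),\frac32\lambda_{\max}(\mathbb EK)]$.

**Remark A.1.** Suppose an event depending on $(V,X)$ fails with probability at most $d^{-3}$ for each $t$ and typical $m$. Fix $\alpha>0$. By Fubini's theorem and Markov's inequality, the following holds with probability $1-o(1)$ over $V$. The conditional failure probability is at most $\alpha$ under $P_0$, and under $P_{t,m}$ outside a set of probability at most $1/(2d)$ that contains all atypical $m$.

## B Useful Lemmas

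**Lemma B.1.** *Let $m$ be typical, $\xi=\pm\sqrt t\,m+\sqrt{1-t}\,\zeta$ with a fixed sign, and $x=\pi(\xi)$.*

*(a) Every feature map $F$ satisfies $\mathbb E\|F(x)-\mathbb EF(x)\|^2\le\mathbb E\|\nabla(F\circ\pi)(\xi)\|_F^2\le C\,\mathbb E\|\nabla F(x)\|_F^2$.*

*(b) Given $m^\top x$, the projection $x_\perp$ of $x$ onto $m^\perp$ has uniform direction. With probability $1-e^{-cd}$, we have $\|x_\perp\|\ge\sqrt d/2$ and $|x^\top x'|\le3d/4$ for an independent $x'\sim P_{t,m}$.*

*Proof.* (a) The first inequality is the Gaussian Poincaré inequality. For the second, let $\varrho=\|\xi\|$, so that $\|\nabla(F\circ\pi)(\xi)\|_F\le\sqrt d\,\|\nabla F(x)\|_F/\varrho$. Given $x$, the density of $\varrho$ is proportional to $\varrho^{d-1}\exp(b\varrho-\frac{\varrho^2}{2(1-t)})$ with $|b|\le2\sqrt d$. Integration by parts gives
$$(d-2)\,\mathbb E[\varrho^{-2}|x]=\tfrac1{1-t}-b\,\mathbb E[\varrho^{-1}|x]\le2+2\sqrt{d\,\mathbb E[\varrho^{-2}|x]}.$$
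Thus $\mathbb E[\varrho^{-2}|x]\le C/d$.

(b) The first claim is rotational invariance. By Gaussian concentration, $1-\|x_\perp\|^2/d$ and $|x^\top x'|/d$ are within $1/12$ of $t\|m\|^2/(t\|m\|^2+(1-t)d)$ with probability $1-e^{-cd}$. This ratio is at most $2/3$. ∎

**Lemma B.2.** *Draw $n\le N$ points from $P_{t,m}$ with $m$ typical, and let $\Pi$ project onto the span of their features. For any set $G$ of good samples, $\|\mathbb E[\Pi1_G]\|_F^2\le Cr_0$.*

*Proof.* Let primes refer to an independent sample $X'$. The left side equals $\mathbb E[\operatorname{tr}(\Pi\Pi')1_G(X)1_G(X')]$. When both samples are good, put
$$M=\Phi_{X'}\Phi_X^\top K^{-1},\qquad M'=\Phi_X\Phi_{X'}^\top K'^{-1}.$$
The matrix $MM'=\Phi_{X'}\Pi\,\Phi_{X'}^\top K'^{-1}$ has the same non-zero eigenvalues as $\Pi\Pi'$, and these lie in $[0,1]$. So $2\log2\cdot\operatorname{tr}(\Pi\Pi')$ is at most the right side of (A.3).

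The rows of $M$ are $L(x_j')^\top$. Replace each by the mean of $L$ over the cluster of $x_j'$ to get a matrix $\bar M$ of rank at most two. Then $\sum_{j>2}\mathrm{sv}_j(M)^2\le\|M-\bar M\|_F^2$, so for good $X$,
$$\log\det(I+M^\top M)\le2\log(1+Ne^\beta)+\|M-\bar M\|_F^2 .$$
By Lemma B.1(a), the last term has mean at most $CNs^2/d$ over $X'$. The term with $M'$ is symmetric. ∎

The next estimate is in the spirit of [7, 16].

**Lemma B.3.** *Let $\Pi$ project onto the span of $j$ independent copies of a random vector $\psi$ with $\|\psi\|\le1$, and let $\Sigma=\mathbb E\psi\psi^\top$. Then $\mathbb E\Pi\succeq j\Sigma(I+j\Sigma)^{-1}$.*

*Proof.* Let $S$ be the sum of the $j$ outer products and $R=(I+j\Sigma)^{-1}$. Expanding $(\Pi-SR)^\top(\Pi-SR)\succeq0$ and using $\Pi S=S$ gives $\Pi\succeq SR+RS-RS^2R$. Take expectations, using $\mathbb ES=j\Sigma$ and $\mathbb ES^2\preceq j\Sigma+j^2\Sigma^2$. ∎

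## C Proofs for Smooth Features

### C.1 Proof of Proposition 1

Let $\Sigma=\mathbb E\psi\psi^\top$, $Z=N\Sigma(I+N\Sigma)^{-1}$ and $\nu=\nu(\Sigma)=\|Z\|_F^2$. We may assume $\nu\ge\max(8\dim U,1280/q)$. Let $\Pi_j$ project onto the span of $\Phi(x_1),\dots,\Phi(x_j)$. Put $T_j=\operatorname{tr}(Z\Pi_j)$ and $e_j=\mathbb ET_j$. Both are non-decreasing in $j$.

The vectors $\psi(x_1),\dots,\psi(x_j)$ lie in $\operatorname{range}(\Pi_j)+U$, and $0\preceq Z\preceq I$. For $N/4\le j\le n$, Lemma B.3 therefore gives
$$e_j\ge\operatorname{tr}\big(Z\,j\Sigma(I+j\Sigma)^{-1}\big)-\dim U\ge\nu/4-\dim U\ge\nu/8 .$$

We need this bound to persist on the event $G$ that the sample is good. There are at least $N/5$ indices with $\lceil N/4\rceil<j\le n$, and their differences $1/e_{j-1}-1/e_j$ sum to at most $8/\nu$. Some such $j$ thus has $e_j-e_{j-1}\le40e_j^2/(N\nu)$. Deleting one point lowers $T_j$ by an amount in $[0,1]$, so Efron–Stein gives
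$$\operatorname{Var}T_j\le j(e_j-e_{j-1})\le40e_j^2/\nu .$$
By Chebyshev's inequality, $T_n\ge e_j/2\ge\nu/16$ except with probability $160/\nu\le q/8$. Hence, by Lemma B.2,
$$\frac{q\nu}{128}\le\mathbb E[T_n1_G]\le\|Z\|_F\,\|\mathbb E[\Pi_n1_G]\|_F\le\sqrt{C\nu r_0}.$$
This gives $\nu\le Cr_0$. ∎

### C.2 Proof of Proposition 2

We use Gaussian stochastic localization [10] with the potential
$$w(\Sigma)=N\operatorname{tr}\Sigma-\log\det(I+N\Sigma).$$
Let $B_t$ be a standard Brownian motion in $\mathbb R^d$, and let $\Sigma(t,y)=\mathbb E_\zeta[(\psi\psi^\top)(\pi(y+\sqrt{1-t}\,\zeta))]$. This function is smooth with bounded derivatives for $t\le1/2$. The process $\Sigma(t,B_t)$ is a martingale, and at time $t$ it has the law of $\Sigma_{t,m}$ with $m$ Gaussian. Set $W(t)=\mathbb E\,w(\Sigma(t,B_t))$.

*Endpoints.* Since $a-\log(1+a)\le a^2/(1+a)$, Cauchy–Schwarz gives
$$W(0)\le N\|\Sigma_0\|_F\sqrt{\nu(\Sigma_0)}.$$
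Under any distribution, $\lambda_{\max}(\mathbb E\psi\psi^\top)\ge\|\mathbb E\,u\psi\|^2$. Keeping only the top eigenvalue in $w$, we get
$$W(1/2)\ge N\operatorname{Stab}(u\psi)-\log(1+N).$$

*Derivative.* Put $R=(I+N\Sigma(t,B_t))^{-1}$. Differentiating the Gaussian density gives $\partial_{y_i}\Sigma=(1-t)^{-1/2}\,\mathbb E_\zeta[\zeta_i\psi\psi^\top]$. By Itô's formula,
$$W'(t)=\frac{N^2}2\sum_i\mathbb E\operatorname{tr}\big[(R\,\partial_{y_i}\Sigma)^2\big]=\frac{N^2}{2(1-t)}\,\mathbb E\big[\langle\zeta,\zeta'\rangle\,(\psi^\top R\psi')^2\big].$$
Here $\psi$ and $\psi'$ are evaluated with the same $B_t$ and independent $\zeta,\zeta'$.

Given $B_t$, the mean of $N^2(\psi^\top R\psi')^2$ is exactly $\nu(\Sigma(t,B_t))$. Also $(\psi^\top R\psi')^2\le1$. For $T=C\sqrt{d\log d}$, Bernstein's inequality gives $\mathbb E(\langle\zeta,\zeta'\rangle-T)_+\le N^{-2}$. Therefore
$$W'(t)\le T\,\mathbb E_m\nu(\Sigma_{t,m})+1 .$$
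Integrating over $[0,1/2]$ and inserting the endpoint bounds proves the claim. ∎

### C.3 Proof of Proposition 3

We use the following selection rule twice. If $\mathsf a\in[0,1]$ and $\mathsf b\ge0$ are random variables with $\mathbb E\mathsf a\ge\alpha$, then some outcome has $\mathsf a\ge\alpha/2$ and $\mathsf b\le2\mathbb E\mathsf b/\alpha$. This holds because $\mathbb P(\mathsf a\ge\alpha/2)\ge\alpha/2$.

If $\delta>1$, the second claim is trivial and the first follows by averaging. Otherwise let $r=\lceil\beta r_0\delta^{-2/3}\rceil$. Then
$$r_0\le r\le N/2,\qquad\sqrt{\beta r_0/r}\le\delta^{1/3},\qquad r\sqrt{d\log d}/N\le2\delta^{1/3}.\tag{C.1}$$

*Removing the dominant directions.* Let $z,x_1,x_2,\dots$ be independent with law $P_0$. Put $a_n=\|\Psi_n(z)\|^2$ and $\Sigma^{(n)}=\mathbb E_z\psi_n(z)\psi_n(z)^\top$. Passing from $U_n$ to $U_{n+1}$ removes the component of $\Psi_n(z)$ along $\Psi_n(x_{n+1})$, so
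$$\langle\psi_n(z),\psi_n(x_{n+1})\rangle^2\le\frac{a_n-a_{n+1}}{\max(a_n,e^{-\beta})}\le\int_{a_{n+1}}^{a_n}\frac{da}{\max(a,e^{-\beta})}.$$
The integrals sum to at most $1+\beta$, and the left side has mean $\mathbb E\|\Sigma^{(n)}\|_F^2$. By averaging over $0\le n<r$ and the selection rule, we can fix $n<r$ and $x_1,\dots,x_n$ such that
$$\mathbb P(G\mid x_1,\dots,x_n)\ge q/4,\qquad\|\Sigma^{(n)}\|_F^2\le C\beta/r .\tag{C.2}$$

*Instability of $\psi_n$.* The projection of $\Phi(z)$ onto $U_N$ is $\sum_iL_i(z)\Phi(x_i)$. Applying $\Pi_{U_n}^\perp$ shows that $(L_i)_{i>n}$ are the interpolation weights of the feature map $\Psi_n$ on $x_{n+1},\dots,x_N$. So on $G$ these $N-n$ points are good for $\Psi_n$. Proposition 1, applied to $\Psi_n$ with $U=\{0\}$, gives $\nu(\Sigma^{(n)})\le Cr_0$.

Now let $\Sigma_{t,m}$ be the cluster second moment of $\psi_n$. It is at most twice the second moment under the mixture. Moreover $\nu$ is monotone and $\nu(2\Sigma)\le4\nu(\Sigma)$. Proposition 1, applied to $\Phi$ with $U=U_n$, thus gives $\nu(\Sigma_{t,m})\le Cr$ whenever $m$ is typical and $\Phi$ attains $s$ on $P_{t,m}$. The other pairs $(t,m)$ have probability at most $2/d$, and always $\nu(\Sigma_{t,m})\le N$. Hence $\mathbb E_{t,m}\nu(\Sigma_{t,m})\le Cr$.

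Proposition 2 with (C.1) and (C.2) now yields $\operatorname{Stab}(u\psi_n)\le C\delta^{1/3}$ for every $u$.

*From $n$ to $N-1$.* Let $\Pi$ project onto the span of $\Psi_n(x_{n+1}),\dots,\Psi_n(x_{N-1})$. Including $x_N$ only enlarges this span. Lemma B.2 for $\Psi_n$ therefore gives
$$\mathbb E\big[\operatorname{tr}(\Pi\Sigma^{(n)})1_G\big]\le\sqrt{Cr_0}\,\|\Sigma^{(n)}\|_F\le C\delta^{1/3}.$$
Apply the selection rule with $\mathsf a=P_0(\mathcal G)$ and $\mathsf b=\mathsf a\operatorname{tr}(\Pi\Sigma^{(n)})$. It gives $x_{n+1},\dots,x_{N-1}$ with $P_0(\mathcal G)\ge q/8$ and $\operatorname{tr}(\Pi\Sigma^{(n)})\le C\delta^{1/3}$.

Since $\Psi_{N-1}=\Psi_n-\Pi\Psi_n$, both the numerators and the denominators defining $\psi_{N-1}$ and $\psi_n$ differ by at most $\|\Pi\Psi_n\|$. Hence $\|\psi_{N-1}-\psi_n\|\le2\|\Pi\psi_n\|$ pointwise, and
$$\|\psi_{N-1}-\psi_n\|_{L^2}^2\le4\operatorname{tr}(\Pi\Sigma^{(n)})\le C\delta^{1/3}.$$
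The triangle inequality for $\sqrt{\operatorname{Stab}}$ finishes the proof. ∎

### C.4 Proof of Theorem 1

Rescale so that $\max_{\mathbb S}\|\Phi\|=1$, and let $\lambda=\max(c_0\mathbb E\|\nabla\Phi\|_F^2,e^{-\beta})$. Under $P_0$, the event $G=\{\lambda_{\min}(K)\ge\lambda,\ \bar{\mathcal S}\le s\}$ has probability at least $q/2$. Apply Proposition 3 and write $\Psi=\Psi_{N-1}$. The vector $\Psi(x_N)$ is a combination of training features whose last coefficient is one. Therefore
$$\|\Psi(x_N)\|^2\ge\lambda_{\min}(K).\tag{C.3}$$

Let $F=\Psi/\max(\|\Psi\|,\sqrt\lambda)$, which has the form $u\psi_{N-1}$ with $|u|\le1$. By (C.3), $\|F\|=1$ on $\mathcal G$, so $\|F\|_{L^2}^2\ge q/8$. Also $F$ is a $1$-Lipschitz function of $\Phi/\sqrt\lambda$, so Lemma B.1(a) gives $\operatorname{tr}\Gamma_F\le C$.

By (A.2), $\|F_{\le D}\|_{L^2}^2\ge q/16$ for a constant $D$. By (A.1), $\operatorname{Stab}(F)\ge c$. Proposition 3 then forces $\delta\ge c$, and (4.1) gives the theorem. ∎

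### C.5 Proof of Theorem 2

**Lemma C.1.** *Under Assumption 3, for every $t$ and typical $m$, both models have $\lambda_{\min}(K)\ge c$ with probability at least $1-d^{-3}$.*

*Proof.* We adapt the Hermite and truncation argument of [2]. Let $\mu_\ell$ be the Hermite coefficients of $\varphi$. If $\varphi$ is affine, take $\ell=1$. Otherwise $\varphi$ is not a polynomial, and we fix $\ell>2A$ with $\mu_\ell\ne0$. Let $X$ and $X_\perp$ have rows $x_i^\top$ and $x_{i,\perp}^\top$. By the Schur product theorem,
$$\mathbb E_VK_{\rm RF}=\sum_n\mu_n^2(XX^\top/d)^{\circ n}\succeq\mu_\ell^2(X_\perp X_\perp^\top/d)^{\circ\ell}.$$

By Lemma B.1(b), the rows of $X_\perp$ have independent uniform directions. With probability $1-e^{-c\log^2d}$, their norms are at least $\sqrt d/2$ and their pairwise cosines are at most $\log d/\sqrt d$ in modulus. For $\ell>2A$, Gershgorin's theorem gives $\mathbb E_VK_{\rm RF}\succeq cI$. For $\ell=1$ and $N=o(d)$, the same follows from the standard bound on the least singular value of a Gaussian matrix.

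Discard each row $v$ of $V$ with $\|Xv\|_\infty>C\sqrt{\log d}$. This lowers $K_{\rm RF}$ and, by Cauchy–Schwarz, changes its mean by $o(1)$ in operator norm. The remaining summands have norm at most $CN\log d/k\le C/\log^2d$, so the matrix Chernoff bound proves the claim for RF.

Finally, for the same $\varphi$, the Schur product theorem gives $K_{\rm NTK}=(XX^\top/d)\circ K_{\rm RF}\succeq\lambda_{\min}(K_{\rm RF})I$. ∎

*Proof of (i).* With probability $1-o(1)$ we have $\|V\|_F^2\le2k$. In both models,
$$\|\Phi(x)\|^2+\|\nabla\Phi(x)\|_F^2\le C\big(1+\|Vx\|^2/k+\|V\|_F^2/k\big).$$
Hence $\max_{\mathbb S}\|\Phi\|^2\le Cd$ and $\mathbb E_{P_0}\|\nabla\Phi\|_F^2\le C$.

Take $q=1/200$ and $\beta=(A+2)\log d$. By Lemma C.1 and Remark A.1, with probability $1-o(1)$ over $V$, Assumption 2 holds. Moreover, samples are regular with probability at least $1-q/2$ under $P_0$ and under all mixtures outside a set of probability $1/(2d)$.

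Let $s=c\,d^{1/4}/\log^{3/4}d$ with $c$ small. By Theorem 1, $\Phi$ fails to attain $s$ either on $P_0$ or on a set of mixtures of probability greater than $1/d$. So it fails on some typical mixture whose samples are regular with probability at least $1-q/2$. On that mixture, $\bar{\mathcal S}>s$ with probability at least $1-2q$. ∎

*Proof of (ii).* We use the interaction matrix of [2], without centering:
$$\mathcal I=\nabla\Phi(z)^\top\Phi_X^\top=\nabla L(z)^\top K .$$
On the sphere, $\mathbb E_V\langle\Phi(x),\Phi(z)\rangle=h(x^\top z/d)$. Here $h(\tau)=\sum_n\mu_n^2\tau^n$ for RF and $h(\tau)=\sum_n\mu_n^2\tau^{n+1}$ for NTK. Since $\varphi$ is Lipschitz and non-constant, $h\in C^1[-1,1]$ and $h'(t)>0$.

Given $X$ and $z$, the $j$-th column of $\mathcal I$ is an average of $k$ independent vectors whose second moment in each unit direction is $O(1/d)$. Its component orthogonal to $z$ has mean $h'(x_j^\top z/d)\,\Pi_z^\perp x_j/d$.

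Let $\zeta_i$ be the Gaussian vector generating $x_i$. Let $H$ have rows $(\Pi_z^\perp\zeta_i)^\top$, and put $M=H\mathcal I$. For $i\ne j$, the vector $\zeta_i$ is independent of $(x_j,z,V)$, so $\mathbb EM_{ij}^2\le C(1/d+1/k)$. On the diagonal, $x_i^\top z/d-\sigma_i\sigma_zt\to0$ and $\zeta_i^\top\Pi_z^\perp x_i/d\to\sqrt{1-t}$ in $L^2$. Hence
$$M_{ii}-\sqrt{1-t}\;h'(\sigma_i\sigma_zt)\to0\quad\text{in }L^2 .$$
Since $N=o(\min(d,k))$, with probability $1-o(1)$ the matrix $M$ is within $o(\sqrt N)$ in Frobenius norm of a diagonal matrix with at least $0.4N$ entries equal to $\sqrt{1-t}\,h'(t)$. Thus $\mathrm{sv}_{\lceil N/3\rceil}(M)\ge c$.

Let $n=\lceil N/10\rceil$. With probability $1-o(1)$, $K$ is invertible, $\|H\|_{\rm op}\le2\sqrt d$ and $\operatorname{tr}K\le CN$. The last bound gives $\mathrm{sv}_n(K)\le C$. From
$$\mathrm{sv}_{2n-1}(M)\le\|H\|_{\rm op}\,\mathrm{sv}_n(\nabla L(z))\,\mathrm{sv}_n(K)$$
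we get $\mathrm{sv}_n(\nabla L(z))\ge c/\sqrt d$. So $\mathcal S(z)\ge c\|QY\|$ for a rank-$n$ projection $Q$ independent of $\epsilon$. Conditionally on everything but $\epsilon$, $\|QY\|^2$ stochastically dominates a $\chi_n^2$ variable, and the claim follows. ∎

## D Proofs for Arbitrary Features

### D.1 Proof of Theorem 3

Rescale so that $\max_{\mathbb S}\|\Phi\|=1$. We may assume $s^2\le d^{1/2-\gamma}$, so that $\delta\le d^{-\gamma+o(1)}$ by (4.1).

If $\bar{\mathcal S}\le s$, at least half of the indices $i$ satisfy $\mathbb E_z\|\nabla L_i(z)\|^2\le2s^2/(Nd)$. Let $G$ be the event under $P_0$ that the sample is regular, $\bar{\mathcal S}\le s$, and this bound holds for $i=N$. By exchangeability, $\mathbb P(G)\ge q/2$. Apply Proposition 3, and write $\Psi=\Psi_{N-1}$ and $\Gamma=\Gamma_\Psi$.

As in Appendix C.3, projecting away $U_{N-1}$ gives
$$L_N(z)=\langle\Psi(x_N),\Psi(z)\rangle/\|\Psi(x_N)\|^2 ,$$
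which is the feature alignment of [3]. By (C.3) and Lemma B.1(a), every $x\in\mathcal G$ satisfies
$$e^{-\beta}\le\|\Psi(x)\|^2\le1,\qquad\Psi(x)^\top\Gamma\,\Psi(x)\le\frac\kappa p\|\Psi(x)\|^4,\qquad\kappa:=\frac{Cs^2p}{Nd}.$$
It remains to show $\kappa\ge c\log d$.

*A test function.* Let $J=\lceil2\beta\rceil$. Partition $\mathcal G$ into the sets $\mathcal G_j$, $0\le j<J$, on which $2^{-j-1}<\|\Psi\|^2\le2^{-j}$. Put
$$\alpha_j=P_0(\mathcal G_j),\qquad\chi_j=2^{j/2}\Psi1_{\mathcal G_j},\qquad S_j=\mathbb E\chi_j\chi_j^\top .$$
Each $\chi_j$ has the form $u\psi_{N-1}$ with $|u|\le1$. Therefore
$$\operatorname{Stab}(\chi_j)\le C\delta^{1/3},\qquad\operatorname{tr}S_j\ge\alpha_j/2,\qquad2^j\operatorname{tr}(S_j\Gamma)\le\alpha_j\kappa/p.\tag{D.1}$$

Let $\eta=q/(32J)$, and let $Q_j$ project onto the eigenvectors of $S_j$ with eigenvalue at least $\eta/p$. The other eigenvalues sum to at most $\eta$. So the function $a=\sum_j2^{j/2}Q_j\chi_j$ satisfies
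$$\mathbb E\langle a,\Psi\rangle=\sum_j\operatorname{tr}(Q_jS_j)\ge q/16-J\eta=q/32.\tag{D.2}$$
We split $\Psi$ at Hermite degree $D=\lfloor(64/q)^2\kappa\rfloor$.

*High degrees.* Consider the integral operator on Gaussian space with kernel $\langle a(\xi),\Psi_{>D}(\xi')\rangle$. It has rank at most $p$, so its trace is at most $\sqrt p$ times its Hilbert–Schmidt norm in modulus. Since the $\mathcal G_j$ are disjoint, $\mathbb Eaa^\top\preceq\sum_j2^jS_j$. By (A.2) and (D.1),
$$\big(\mathbb E\langle a,\Psi_{>D}\rangle\big)^2\le p\operatorname{tr}\big(\mathbb E[aa^\top]\,\mathbb E[\Psi_{>D}\Psi_{>D}^\top]\big)\le\frac\kappa{D+1}\le\Big(\frac q{64}\Big)^2.\tag{D.3}$$

*Low degrees.* Let $g_j=2^{j/2}Q_j\Psi$, defined on the whole sphere. It vanishes if $\alpha_j=0$. Otherwise $Q_j\preceq(p/\eta)S_j$, the Poincaré inequality and (D.1) give
$$\mathbb E\|g_j-\mathbb Eg_j\|^2\le2^j\operatorname{tr}(Q_j\Gamma)\le\alpha_j\kappa/\eta .$$
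We have $\|g_j\|\le1$ on $\mathcal G_j$, a set of measure $\alpha_j$. Hence $\|\mathbb Eg_j\|\le1+\sqrt{\kappa/\eta}$, and so $\|g_j\|_{L^2}\le1+2\sqrt{\kappa/\eta}$.

Combining this with (D.1)–(D.3) and (A.1),
$$\frac q{64}\le\mathbb E\langle a,\Psi_{\le D}\rangle=\sum_j\mathbb E\langle(\chi_j)_{\le D},g_j\rangle\le CJ\,2^{D/2}\delta^{1/6}\big(1+2\sqrt{\kappa/\eta}\big)\le C\beta^{3/2}e^{C\kappa}\delta^{1/6}.$$
Since $\beta=d^{o(1)}$ and $\delta\le d^{-\gamma+o(1)}$, this forces $\kappa\ge c\log d$. ∎

### D.2 Proof of Theorem 4

*Proof of (i).* With $\tau=x^\top x'/d$,
$$\mathbb E_V\langle\Phi_{\cos}(x),\Phi_{\cos}(x')\rangle=e^{-\omega^2(1-\tau)}+e^{-\omega^2(1+\tau)}.$$
By Lemma B.1(b), with probability $1-e^{-cd}$ all off-diagonal entries of $\mathbb E_VK$ are at most $2p^{-2}$. So $\|\mathbb E_VK-I\|_{\rm op}=o(1)$. Each neuron contributes a summand of norm at most $2N/p\le2/\log^2d$. The matrix Chernoff bound gives $\frac12I\preceq K\preceq2I$ with probability $1-e^{-c\log^2d}$.

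Next we bound the characteristic function of $z$. Let $e$ be a uniform unit vector in $\mathbb R^n$, and let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_{n/2-1}$. Then $\mathbb E\exp(\mathrm iae_1)=\prod_i(1-a^2/j_i^2)$, with $j_1>n/2-1$ and $\sum_ij_i^{-2}=1/(2n)$ [24, Chapter XV]. Consequently
$$0\le\mathbb E\exp(\mathrm iae_1)\le\exp(-a^2/(2n))\qquad\text{for }|a|\le n/2-1.\tag{D.4}$$

With probability $1-e^{-cd}$, all rows $v_i$ of $V$ have norm at most $2$, and for $i\ne l$ the projections of $v_i\pm v_l$ onto $m^\perp$ have norm in $[1,2]$. Condition on $m^\top z$ and use Lemma B.1(b). Outside an event of probability $e^{-cd}$, (D.4) applies with $n=d-1$ and $a\in[\omega\sqrt d/2,2\omega\sqrt d]$. This gives
$$\big|\mathbb E_z\cos\big(\omega(v_i\pm v_l)^\top z\big)\big|\le e^{-\omega^2/8}+e^{-cd}\le2/p .$$
The product-to-sum formulas and Gershgorin's theorem now yield
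$$\big\|\mathbb E_z\Phi_{\cos}\Phi_{\cos}^\top\big\|_{\rm op}\le C/p,\qquad\big\|\mathbb E_z\nabla\Phi_{\cos}\nabla\Phi_{\cos}^\top\big\|_{\rm op}\le C\omega^2/p.\tag{D.5}$$
The interpolator is $f=\theta^\top\Phi_{\cos}$ with $\|\theta\|^2=Y^\top K^{-1}Y\le2\|Y\|^2$. The bound on $\mathbb E_z\mathcal S(z)^2$ follows from (D.5). Taking $Y=\epsilon$ and applying Remark A.1 gives the last claim. ∎

*Proof of (ii).* Pairing an oscillatory component with a smooth one follows the idea of [12]. Write $f(z)=\theta^\top\Phi_{\cos}(z)+b^\top z$. The pair $(\theta,b)$ minimizes $\|\theta\|^2+d\|b\|^2/\lambda$ among interpolators, and the enlarged kernel matrix still satisfies $K\succeq I/2$.

Since $\|\theta\|^2\le2\|Y\|^2$, (D.5) shows that the cosine part has mean square $o(1)$ and mean-square sensitivity $O(1)$. The vector $b=(\lambda/d)X^\top K^{-1}Y$ is linear in $Y$, so we treat noise and signal separately.

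For $Y=\epsilon$, we have $d\,\mathbb E_\epsilon\|b\|^2\le4\lambda^2N=4\sqrt d/N=o(1)$. This part is negligible in both claims.

For $Y=(\sigma_i)_i$, let $\mu=\mathbb E[x\mid\sigma=1]$. As $t>0$ is fixed, $\|\mu\|^2\ge cd$. Put $b_*=\mu/\|\mu\|^2$. Lemma B.1(a) gives $\mathbb E\|Y-Xb_*\|^2\le CN/d$, so $\|Y-Xb_*\|^2\le1/\lambda$ with probability $1-o(1)$. Fitting this residual with the cosine features gives a competing interpolator, and minimality implies
$$\|\theta\|^2+d\|b\|^2/\lambda\le C/\lambda .$$
Thus $d\|b\|^2\le C$, which proves the sensitivity bound.

Also $\|Y-Xb\|^2\le2\|\theta\|^2=o(N)$. Taking the inner product with $Y/N$ gives $b^\top\bar x=1+o(1)$, where $\bar x=\frac1N\sum_i\sigma_ix_i$. Since $\mathbb E\|\bar x-\mu\|^2\le d/N$, we get $b^\top\mu=1+o(1)$ with probability $1-o(1)$. Within each cluster, $b^\top z$ has variance at most $C\|b\|^2=o(1)$. Hence $\mathbb E_z(b^\top z-\sigma_z)^2=o(1)$. ∎
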